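# On the limits of bilateral preconditioning for L2-type all-at-once systems with variable time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Gu and Li proposed a bilateral preconditioner for the L2-type all-at-once system of the time-space fractional Bloch–Torrey equation. They bounded the resulting condition number for uniform time steps and time orders $\alpha<0.3624$, and suggested an extension to graded steps. We determine how far such a bound extends. We allow all orders $0<\alpha<1$ and $1<\beta<2$, and all time meshes whose step ratios are bounded above and below and are at most $2$ after a fixed number of initial steps. In this class, the Euclidean condition number is bounded independently of the grids if and only if a one-sided Muckenhoupt constant $Q$ of the time steps is bounded. It is always $O(Q)$. It is comparable to $Q$ if the space grid is fine enough and the time step is not halved too quickly. In particular, it is bounded on graded meshes with any fixed grading exponent, but it grows linearly with the number of steps when these decrease by a fixed factor $q\in[1/2,1)$.

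## 1. Introduction

Diffusion in heterogeneous media, such as brain tissue, is often modelled with fractional derivatives in both time and space [1]. A basic model is the time-space fractional Bloch–Torrey equation
$$
\mathcal D_t^\alpha u=\kappa\,\frac{\partial^\beta u}{\partial|x|^\beta}+f,\qquad x\in(x_L,x_R),\quad t\in(0,T], \tag{1.1}
$$
with given initial values and homogeneous Dirichlet conditions. Here $\kappa>0$, the space derivative is the Riesz derivative of order $\beta\in(1,2)$, and
$$
\mathcal D_t^\alpha U(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}U'(s)\,ds,\qquad 0<\alpha<1 .
$$

Collecting all time levels in one linear system makes parallel-in-time solution possible. Lin, Ng and Zhi [2] introduced a two-sided preconditioner for such systems. Zhao, Gu and Li [3] adapted it to (1.1), using the L2-type formula of Alikhanov and Huang [4] and the $\tau$-matrix analysis of Huang et al. [5]. They proved that the preconditioned matrix has condition number below $2\sqrt3$ when the time mesh is uniform and $\alpha<0.3624$. A single-sided variant of [2] was later studied in [6].

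Solutions of subdiffusion problems are usually singular at $t=0$, so variable steps matter [7]. A different preconditioner for graded steps was given in [8]. Remark 1 and Section 5 of [3] state, without analysis, that the bilateral technique also extends to graded steps. The proofs in [2, 3], however, need the symmetric part of the time matrix to be positive definite. L2-type formulas on nonuniform meshes have been analysed by Kopteva [9], Quan and Wu [10], Kopteva and Wang [11], and Quan et al. [12]. These works concern stability and errors at individual time levels, whereas a condition number involves the Euclidean norm over all levels. We know of no earlier upper or lower bound for the bilateral condition number on nonuniform meshes.

In this paper we show that the relevant quantity, for time steps $\tau_1,\dots,\tau_M$, is
$$
Q=\max_{1\le i\le j\le k\le M}\frac{(k-j+1)\,(\tau_i^2+\dots+\tau_j^2)}{(\tau_i+\dots+\tau_k)^2}. \tag{1.2}
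$$
It lies in $[1,M]$, and it equals $1$ for nondecreasing steps. Let $\mathcal K$ be the preconditioned matrix. For all $\alpha\in(0,1)$ and $\beta\in(1,2)$, under the step ratio condition (2.1), Theorem 3.1 gives
$$
cQ^\gamma\le\kappa_2(\mathcal K)\le CQ
$$
for some $\gamma>0$. The lower bound requires a sufficiently fine space grid. One can take $\gamma=1$ if the step is never more than halved within a certain fixed number of steps. Thus boundedness does extend to graded meshes, with no restriction on $\alpha$. It does not extend to all meshes, even if their step ratios tend uniformly to one.

The number $Q$ is a discrete form of Sawyer's one-sided $A_2^+$ constant [13] for the weight $1/\tau$, and it is classical that such constants govern one-sided averages [13, 14]. The main task is to transfer this fact to the L2-type matrix without a maximum principle. We do so with two energy estimates. The first is of the kind used in [10], and the second uses a multiplier in the spirit of Nevanlinna and Odeh [15]. They hold with the weights $\tau_n^{\alpha}$ and $\tau_n^{\alpha-1}$, and real interpolation between them gives the unweighted estimate.

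Section 2 sets up the system and bounds the resolvent of the time matrix. Section 3 estimates the condition number from both sides. Section 4 treats particular meshes, and Section 5 concludes.

## 2. The L2-type all-at-once system with variable steps

### 2.1. The formula and the system

Let $0=t_0<\dots<t_M=T$, $\tau_n=t_n-t_{n-1}$ and $I_n=[t_{n-1},t_n]$. Fix $\Lambda\ge2$ and an integer $n_0\ge2$. We assume that $M>n_0$ and
$$
\Lambda^{-1}\le\frac{\tau_n}{\tau_{n-1}}\le\Lambda\quad(2\le n\le M),\qquad \frac{\tau_n}{\tau_{n-1}}\le2\quad(n>n_0). \tag{2.1}
$$
We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. In this section the positive constants $c,C$ depend only on $\alpha,\Lambda,n_0$. The norm $\|\cdot\|$ is Euclidean, and $\nabla$ is the backward difference in $n$.

Given $u^0,\dots,u^M$, let $U$ be the quadratic interpolant at $t_{n-2},t_{n-1},t_n$ on each $I_n$ with $n\ge2$. On $I_1$ use the same quadratic as on $I_2$. The L2-type formula is $\mathcal D_t^\alpha U(t_n)$, $n\ge2$. On a uniform mesh it is the formula of [3, 4]. Put
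$$
v_n=\frac{\nabla u^n}{\tau_n},\qquad \theta_n=\frac{\tau_n}{\tau_n+\tau_{n-1}},\qquad \xi_n(t)=\frac{2t-t_n-t_{n-1}}{\tau_n}.
$$
Then
$$
U'=v_n+\theta_n(\nabla v_n)\xi_n\ \text{ on }I_n\ (n\ge2),\qquad U'=v_1+(1-\theta_2)(\nabla v_2)\xi_1\ \text{ on }I_1. \tag{2.2}
$$

As in [3], the first two time levels are supplied separately and moved to the right-hand side. The time matrix $A$ therefore maps $(u^n)_{n=2}^M$ to $(\mathcal D_t^\alpha U(t_n))_{n=2}^M$, with $u^0=u^1=0$. It is lower triangular. Since $(t_n-t)^{-\alpha}$ increases with $t$, the terms containing $\xi$ contribute nonnegatively to its diagonal. Hence $A_{nn}\ge\tau_n^{-\alpha}/\Gamma(2-\alpha)$.

In space take $N\ge4$, $h=(x_R-x_L)/N$, and the fractional centered differences of [16]. Their matrix $G_\beta=(g_{|i-j|})_{i,j=1}^{N-1}$ is Toeplitz, with generating function $|2\sin(\vartheta/2)|^\beta$ and
$$
g_k=-\frac{\Gamma(1+\beta)\sin(\pi\beta/2)}{\pi}\,\frac{\Gamma(k-\beta/2)}{\Gamma(k+1+\beta/2)},\qquad k\ge1. \tag{2.3}
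$$
With $G=\kappa h^{-\beta}G_\beta$, the all-at-once matrix is
$$
\mathcal M=G\otimes I+I\otimes A .
$$
On a uniform mesh this is the matrix of [3] divided by $h^\beta$.

Our first aim is to bound $R_\lambda=\lambda(\lambda I+A)^{-1}$. Fix $\lambda>0$ and $f=(f^n)_{n=2}^M$, put $f^1=0$, and let $u=(\lambda I+A)^{-1}f$. Define
$$
\Phi=\mathcal D_t^\alpha U,\qquad F=\Phi+\lambda U,\qquad o_n=\max_{I_n}\Phi-\min_{I_n}\Phi,\qquad \omega_n=\max_{I_n}|F-f^n| .
$$
The equation for $u$ says that $F(t_n)=f^n$ for $n\ge2$.

The initial steps are handled directly. Let $f_*=\max_{n\le n_0}|f^n|$ and $v_*=\max_{n\le n_0}|v_n|$. The first $n_0+1$ steps are comparable, and the entries of $A$ with indices at most $n_0$ are $O(\tau_1^{-\alpha})$. Forward substitution gives
$$
\max_{n\le n_0}|u^n|+\tau_1v_*\lesssim\frac{f_*}{\lambda+\tau_1^{-\alpha}},\qquad\text{and hence}\qquad \max_{n\le n_0}\omega_n\lesssim f_* . \tag{2.4}
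$$

### 2.2. Two energy estimates

We use the standard representation of the Caputo kernel by exponentials:
$$
\Phi(t)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty r^{\alpha-2}y(t;r)\,dr,\qquad y(t;r)=r\int_0^te^{-r(t-s)}U'(s)\,ds. \tag{2.5}
$$
For fixed $r>0$ write
$$
y_n=y(t_n;r),\quad p_n=v_n-y_{n-1},\quad z_n=r\tau_n,\quad q_n=e^{-z_n},\quad b_n=1-q_n,\quad d_n=z_n-b_n .
$$
Integrating (2.2) gives, for $n\ge2$,
$$
y_n=q_ny_{n-1}+b_nv_n+a_n\nabla v_n,\qquad a_n=\theta_nb_n\Big(\coth\frac{z_n}2-\frac2{z_n}\Big). \tag{2.6}
$$

We record some elementary bounds. For $x>0$ one has $0\le\coth x-1/x\le x/3$, and also $\coth x-1/x\le\coth x-1/\sinh x=\tanh(x/2)$. For $n>n_0$, condition (2.1) gives $\theta_n\le2/3$ and $z_n\le2z_{n-1}$. Therefore
$$
0\le a_n\le\frac{b_nz_n}9,\qquad a_n\le\tfrac23(1-e^{-z_n/2})^2\le\tfrac23\min(b_n,b_{n-1})^2,\qquad b_n\le b_{n-1}(1+q_{n-1}). \tag{2.7}
$$
Moreover $d_n=\sum_{k\ge2}b_n^k/k$, so, omitting the index $n>n_0$,
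$$
d\ge\frac{b^2}2+\frac{b^3}3,\qquad qd\le\frac{b^2}2,\qquad qz\le\min(b,e^{-1}),\qquad a\le d\le zb . \tag{2.8}
$$

Let $\sum'$ denote summation over $n_0<n\le M$, and set
$$
Y_1(r)=y_M^2+{\sum}' z_n\big[y_{n-1}^2+b_n(v_n^2+v_{n-1}^2)\big],\qquad
Y_2(r)=y_M^2+{\sum}' b_n\big[p_n^2+(\nabla v_n)^2\big].
$$

**Lemma 2.1.** *For every $r>0$,*
$$
{\sum}' z_nv_ny_n\ge cY_1(r)-Cz_1b_1v_*^2,\qquad
{\sum}'(\nabla y_n)(v_n+\nabla v_n)\ge cY_2(r)-Cb_1v_*^2 .
$$

*Proof.* Fix $n>n_0$ and omit this index. The subscripts $-$ and $+$ stand for $n-1$ and $n+1$, and $J=\nabla v_n$. Note that $|y_{n_0}|\lesssim b_1v_*$.

*First inequality.* By (2.6),
$$
zvy-\tfrac12(y^2-y_-^2)=\tfrac12(1-q^2)y_-^2+qd\,vy_--qa\,Jy_-+\big(bd+\tfrac12b^2\big)v^2+ad\,vJ-\tfrac12a^2J^2 .
$$
Since $2vJ=v^2-v_-^2+J^2$ and $a\le d$, the last two terms add up to at least $-\frac12ad\,v_-^2$. By (2.7) and (2.8),
$$
|qd\,vy_-|\le\frac b4y_-^2+\frac{b^3}4v^2,\qquad
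|qa\,Jy_-|\le\frac b8y_-^2+\frac{2b(qz)^2}{81}J^2\le\frac b8y_-^2+\frac{b^2}{50}(v^2+v_-^2).
$$
Using $1-q^2\ge b$, we obtain
$$
zvy-\tfrac12(y^2-y_-^2)\ge\frac b8y_-^2+\Big(bd+\frac{b^2}2-\frac{b^3}4-\frac{b^2}{50}\Big)v^2-\Big(\frac{ad}2+\frac{b^2}{50}\Big)v_-^2 .
$$
Now sum over $n$. From $z_+\le2z$ we have $a_+\le\frac23b^2$, $b_+\le2b$ and $d_+\le2d+b^2$. So the total coefficient of $v_n^2$, for $n>n_0$, is at least
$$
\frac{bd}3+\frac{2b^2}5-\frac{b^3}4-\frac{b^4}3
\ \ge\ \frac{bd}{30}+\frac{2b^2}5-\frac{b^3}{10}-\frac{7b^4}{30}\ \ge\ \frac{zb}{30}.
$$
The first step applies the lower bound for $d$ in (2.8) to $3bd/10$. Thus
$$
{\sum}' z_nv_ny_n\ge\tfrac12y_M^2+{\sum}'\Big(\frac{b_n}8y_{n-1}^2+\frac{z_nb_n}{30}v_n^2\Big)-Cz_1b_1v_*^2 .
$$
The remaining terms of $Y_1$ are controlled by $z_+b_+\le4zb$ and by
$$
z_+y^2\le2zy^2\lesssim by_-^2+zb(v^2+v_-^2),
$$
which follows from (2.6)–(2.8). The terms containing $y_{n_0}$ or $v_{n_0}$ are $O(z_1b_1v_*^2)$.

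*Second inequality.* Put $w_n=v_n-y_n$ and $\sigma=(b+aq)/2$. Then
$$
\nabla y=bp+aJ,\qquad w=qp-aJ,\qquad w_-=p-J .
$$
Consequently,
$$
\begin{aligned}
(\nabla y)(v+J)-\tfrac12(y^2-y_-^2)&=(\nabla y)\big(p+J-\tfrac12\nabla y\big)\\
&=b\big(1-\tfrac b2\big)p^2+a\big(1-\tfrac a2\big)J^2+\sigma(p^2+J^2-w_-^2)\\
&\ge W-\sigma w_-^2,
\end{aligned}
$$
where $W=\frac12b(2+q)p^2+\frac12bJ^2$. By (2.7) and (2.8), $\sigma_+\le\frac{21}{40}b_+\le\frac{21}{40}\min\{1,b(1+q)\}$. The Cauchy–Schwarz inequality then gives
$$
\sigma_+w^2\le\sigma_+\Big(\frac{2q^2}{b(2+q)}+\frac{2a^2}b\Big)W\le\Big(\frac7{10}q+\frac7{15}b\Big)W\le\frac7{10}W .
$$
Summing over $n$ proves the claim, because $y_{n_0}^2+\sigma_{n_0+1}w_{n_0}^2\lesssim b_1v_*^2$. $\square$

Define the finite quantities
$$
D_1=\int_0^\infty r^{\alpha-3}Y_1(r)\,dr,\qquad D_2=\int_0^\infty r^{\alpha-2}Y_2(r)\,dr .
$$

**Lemma 2.2.** *We have*
$$
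cD_1\le{\sum}' f^n\nabla u^n+C\tau_1^\alpha f_*^2,\qquad
cD_2\le{\sum}'(\nabla f^n)(v_n+\nabla v_n)+C\tau_1^{\alpha-1}f_*^2, \tag{2.9}
$$
*and*
$$
{\sum}'\tau_n^\alpha o_n^2\lesssim D_1,\qquad {\sum}'\tau_n^{\alpha-1}o_n^2\lesssim D_2 . \tag{2.10}
$$

*Proof.* Multiply $\Phi(t_n)+\lambda u^n=f^n$ by $\nabla u^n$, multiply its backward difference by $v_n+\nabla v_n$, and sum each over $n>n_0$. The terms containing $\lambda$ satisfy
$$
\lambda{\sum}' u^n\nabla u^n\ge-\tfrac\lambda2(u^{n_0})^2,\qquad
\lambda{\sum}'\tau_nv_n(2v_n-v_{n-1})\ge-\tfrac\lambda2\tau_{n_0+1}v_{n_0}^2 .
$$
For the terms containing $\Phi$, use (2.5), Lemma 2.1 and $\int_0^\infty r^{\alpha-2}b_n\,dr=C\tau_n^{1-\alpha}$. The initial terms are bounded by (2.4). This gives (2.9).

For $t\in I_n$, (2.2) gives $|y(t;r)-y_{n-1}|\le b_n(|p_n|+|\nabla v_n|)$. By (2.5) and the Cauchy–Schwarz inequality,
$$
o_n^2\lesssim\tau_n^{1-\alpha}\int_0^\infty r^{\alpha-2}b_n\big[p_n^2+(\nabla v_n)^2\big]dr .
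$$
This proves the second bound in (2.10). The first follows too, since $z_nb_n[p_n^2+(\nabla v_n)^2]$ is at most a constant times the $n$th summand of $Y_1$. $\square$

### 2.3. The resolvent of the time matrix

Call $f$ *adapted to the scale* $s>0$ if $\tau_n\le s$ whenever $f^n\ne0$ or $f^{n-1}\ne0$. For such $f$ put
$$
|f|_s^2=\sum_{n=2}^M\Big[\frac{\tau_n}s(f^n)^2+\frac s{\tau_n}(\nabla f^n)^2\Big].
$$
The next lemma controls $F$ between the nodes. Its constants do not involve $Q$.

**Lemma 2.3.** *Let $s_0>0$. Suppose that $f=\sum_lf_l$ is a finite sum in which $f_l$ is adapted to $s_l=2^ls_0$, $l\in\mathbb Z$. Then*
$$
\|\omega\|^2\lesssim\sum_l|f_l|_{s_l}^2 . \tag{2.11}
$$
*In particular, $\|\omega\|\lesssim\|f\|$ for every $f$.*

*Proof.* First let $f$ be adapted to a single scale $s$. Then $(f^M)^2\le2\sum_n f^n\nabla f^n\le|f|_s^2$. Also $f_*^2\lesssim(\tau_1/s)|f|_s^2$, and $f_*=0$ unless $\tau_1\lesssim s$.

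Let $r\in[1/s,2/s]$. Wherever $f^n$ or $\nabla f^n$ is nonzero, we have $b_n\asymp z_n\asymp\tau_n/s$. We use the identities
$$
r\nabla u^n=\nabla y_n+b_ny_{n-1}+d_nv_n-a_n\nabla v_n,\qquad v_n=y_{n-1}+p_n,
$$
$$
{\sum}' f^n\nabla y_n+{\sum}'(\nabla f^n)y_{n-1}=f^My_M-f^{n_0}y_{n_0}.
$$
Here $a_n\le d_n\le z_nb_n$, $|\nabla y_n|\le b_n(|p_n|+|\nabla v_n|)$ and $|y_{n_0}|\lesssim\min(1,r\tau_1)\tau_1^{\alpha-1}f_*$. The Cauchy–Schwarz inequality gives
$$
\Big|{\sum}' f^n\nabla u^n\Big|\lesssim s|f|_sY_1(r)^{1/2}+\tau_1^\alpha f_*^2,
$$
$$
\Big|{\sum}'(\nabla f^n)(v_n+\nabla v_n)\Big|\lesssim|f|_sY_2(r)^{1/2}+\tau_1^{\alpha-1}f_*^2 .
$$
By the definition of $D_1$, some $r\in[1/s,2/s]$ satisfies $Y_1(r)\lesssim s^{\alpha-2}D_1$. Likewise, some $r$ in this interval satisfies $Y_2(r)\lesssim s^{\alpha-1}D_2$. Substitution in (2.9) yields
$$
D_1\lesssim s^\alpha|f|_s^2,\qquad D_2\lesssim s^{\alpha-1}|f|_s^2 .
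$$

Put $\chi(x)=x^\alpha+x^{\alpha-1}$. From (2.10), and from $\chi(x)\le2/x$ for $x\le1$, we get
$$
{\sum}'\chi(\tau_n/s)\big[o_n^2+(\nabla f^n)^2\big]\lesssim|f|_s^2 .
$$
For $n>n_0$, the equation for $u$ and (2.2) give
$$
\lambda|\nabla u^n|\le|\nabla f^n|+o_n,\qquad \omega_n\lesssim o_n+\lambda|\nabla u^n|+\lambda|\nabla u^{n-1}| .
$$
Neighbouring weights $\chi(\tau_n/s)$ are comparable, and (2.4) covers the indices $n\le n_0$. Hence
$$
\sum_{n=1}^M\chi(\tau_n/s)\,\omega_n^2\lesssim|f|_s^2 . \tag{2.12}
$$

For a sum of adapted vectors we have $\omega_n(f)\le\sum_l\omega_n(f_l)$. Moreover $\sum_l\chi(\tau_n/s_l)^{-1}\lesssim1$, because $\alpha-1<0<\alpha$. So the Cauchy–Schwarz inequality in $l$ and (2.12) give (2.11).

For an arbitrary $f$, let $f_l$ keep the entries with $2^{l-1}<\tau_n\le2^l$. By (2.1), $f_l$ is adapted to $s_l=\Lambda2^l$ and $|f_l|_{s_l}\lesssim\|f_l\|$. This proves the last assertion. $\square$

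Let $E_\alpha$ be the Mittag-Leffler function and $\psi_\lambda(t)=-\frac d{dt}E_\alpha(-\lambda t^\alpha)$. By complete monotonicity [17], $\psi_\lambda$ is positive and decreasing, with integral one over $(0,\infty)$. Since $U(0)=0$, the solution formula for $\mathcal D_t^\alpha U+\lambda U=F$ reads [18]
$$
\lambda U(t)=\int_0^t\psi_\lambda(t-s)F(s)\,ds . \tag{2.13}
$$
Identify $\varphi\in\mathbb R^M$ with the function equal to $\varphi_n$ on $(t_{n-1},t_n]$ and to zero for $t\le0$. Define $(\Psi_\lambda\varphi)_n=(\psi_\lambda*\varphi)(t_n)$.

**Lemma 2.4.** *For every $\lambda>0$, $\|\Psi_\lambda\|^2\le128\,Q$.*

*Proof.* A decreasing probability density is a mixture of the densities $x^{-1}\mathbf 1_{(0,x)}$. It is therefore enough to bound the averages $x^{-1}\int_{t_n-x}^{t_n}\varphi$ for a fixed $x>0$. We use the discrete case of the weighted Hardy inequality [14]:
$$
\sum_{n=i}^k\Big(\sum_{m=i}^n\ell_m|\varphi_m|\Big)^2\le4B\sum_{m=i}^k\varphi_m^2,\qquad B=\max_{i\le j\le k}\,(k-j+1)\sum_{m=i}^j\ell_m^2 .
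$$

For $l\in\mathbb Z$, let $t_i,\dots,t_k$ be the positive nodes in the window $((l-1)x,(l+1)x]$. Let $\ell_m$ be the length of the part of $I_m$ in this window. If $t_n\in(lx,(l+1)x]$, the average at $t_n$ has modulus at most $x^{-1}\sum_{m=i}^n\ell_m|\varphi_m|$.

We claim that $B\le16Qx^2$. If $\tau_i\le2x$, then $t_k-t_{i-1}\le4x$ and the claim follows from (1.2). If $\tau_i>2x$, then $t_k-t_{i-1}\le2\tau_i$. The triple $(i,i,k)$ in (1.2) then gives $k-i+1\le4Q$, while $\sum\ell_m^2\le4x^2$.

Each node lies in two windows, so summing over $l$ completes the proof. $\square$

**Theorem 2.1.** *Let $0<\alpha<1$ and assume (2.1). Then $\|R_\lambda\|\lesssim Q^{1/2}$ for all $\lambda>0$.*

*Proof.* By (2.13), $|\lambda u^n|\le(\Psi_\lambda(|f|+\omega))_n$. Apply Lemmas 2.3 and 2.4. $\square$

## 3. The bilateral preconditioner and its condition number

From now on, constants may also depend on $\beta$, $\kappa$, $T$ and $x_R-x_L$. They never depend on $M$, on $N$, or on the particular mesh satisfying (2.1).

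### 3.1. The preconditioned matrix

Let $H_\beta$ be the Hankel matrix of order $N-1$ with entries
$$
(H_\beta)_{ij}=\begin{cases}g_{i+j},&i+j\le N-2,\\0,&|i+j-N|\le1,\\g_{2N-i-j},&i+j\ge N+2.\end{cases}
$$
Put $H=\kappa h^{-\beta}H_\beta$. Then $S=G-H$ is the $\tau$-matrix associated with $G$. The preconditioners of [3] and the preconditioned matrix are
$$
P_l=S^{1/2}\otimes I+S^{-1/2}\otimes A,\qquad P_r=S^{1/2}\otimes I,\qquad \mathcal K=P_l^{-1}\mathcal MP_r^{-1}.
$$
Our rescaling by $h^\beta$ does not change $\mathcal K$. We write $\kappa_2(\mathcal K)=\|\mathcal K\|\,\|\mathcal K^{-1}\|$.

**Lemma 3.1** ([3, Lemma 3.4], following [5, Theorem 4.4]). *For $1<\beta<2$, $\ 0\prec\frac12S\prec G\prec\frac32S$.*

For $X\in\{G,S\}$ let $\mathcal R_X=(I+X^{-1}\otimes A)^{-1}$. In an orthonormal eigenbasis of $X$, this is the direct sum of the matrices $R_\lambda$ over the eigenvalues $\lambda$ of $X$. Direct multiplication gives
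$$
\begin{aligned}
\mathcal K-I&=\mathcal R_S\,(S^{-1/2}HS^{-1/2}\otimes I),\\
\mathcal K^{-1}-I&=-(S^{1/2}G^{-1/2}\otimes I)\,\mathcal R_G\,(G^{-1/2}HS^{-1/2}\otimes I).
\end{aligned} \tag{3.1}
$$
By Lemma 3.1, $\|S^{-1/2}HS^{-1/2}\|\le\frac12$ and $\|S^{1/2}G^{-1/2}\|\le\sqrt2$. Hence
$$
\kappa_2(\mathcal K)\le\Big(1+\sup_{\lambda>0}\|R_\lambda\|\Big)^2 . \tag{3.2}
$$

We also need a converse. Call a length $\ell\in(0,T]$ *resolved* if $N\ge16(T/\ell)^{\alpha/\beta}$.

**Lemma 3.2.** *There are constants $0<c_0<C_0$ with the following property, on every time mesh. Let $\ell$ be resolved, and suppose that some $f\ne0$ and $\varrho>0$ satisfy*
$$
\|R_\lambda f\|\ge\varrho\|f\|\qquad\text{whenever } c_0\le\lambda\ell^\alpha\le C_0 .
$$
*Then $\kappa_2(\mathcal K)\gtrsim\varrho^2$.*

*Proof.* Let $m=\lfloor(N/8)(\ell/T)^{\alpha/\beta}\rfloor$, so that $2\le m\le N/8$, and put $\mu=\kappa(mh)^{-\beta}\asymp\ell^{-\alpha}$. Define $w_i=\sin^2(\pi i/m)$ for $1\le i\le m$ and $w_i=0$ otherwise. Then $\|w\|^2\asymp\sum_i w_i\asymp m$.

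The second differences of the zero extension of $w$ are $O(m^{-2})$. Since $x^\beta\le m^{-\beta}(1+m^2x^2)$ for $x\ge0$, Parseval's identity gives $\|G_\beta w\|\lesssim m^{1/2-\beta}$. By (2.3), $-g_k\asymp k^{-1-\beta}$. Therefore
$$
|(H_\beta w)_i|\lesssim\sum_{j\le m}\frac{(j/m)^2}{(i+j)^{1+\beta}}\lesssim\frac m{(i+m)^{1+\beta}},\qquad -w^TH_\beta w\gtrsim m^{1-\beta}.
$$
After normalizing so that $\|w\|=1$, we obtain
$$
\|Gw\|+\|Sw\|\lesssim\mu,\qquad|w^THw|\gtrsim\mu .
$$

For $X\in\{G,S\}$ put $\zeta_X=X^{-1/2}Hw$. Lemma 3.1 gives $\|\zeta_X\|\le\|X^{1/2}w\|\lesssim\mu^{1/2}$. Let $\Pi$ be the spectral projector of $X$ for the interval $[\mu/B,B\mu]$. Then
$$
\|(I-\Pi)X^{1/2}w\|^2\le\frac\mu B+\frac{\|Xw\|^2}{B\mu}\lesssim\frac\mu B,
$$
and hence
$$
\mu\lesssim|(X^{1/2}w)^T\zeta_X|\lesssim\mu^{1/2}\|\Pi\zeta_X\|+\mu B^{-1/2}.
$$
For a large fixed $B$ this gives $\|\Pi\zeta_X\|\gtrsim\mu^{1/2}$.

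Choose $c_0,C_0$ so that $[\mu/B,B\mu]\subset[c_0\ell^{-\alpha},C_0\ell^{-\alpha}]$. Then $\|\mathcal R_X(\zeta_X\otimes f)\|\gtrsim\varrho\mu^{1/2}\|f\|$. Apply both lines of (3.1) to $S^{1/2}w\otimes f$. The singular values of $S^{1/2}G^{-1/2}$ are at least $\sqrt{2/3}$, so both $\|\mathcal K-I\|$ and $\|\mathcal K^{-1}-I\|$ are at least $c\varrho$. This proves the claim if $c\varrho\ge2$. Otherwise it follows from $\kappa_2(\mathcal K)\ge1$. $\square$

### 3.2. The condition number of the preconditioned matrix

The first lower bound rests on the fact that the response to a constant source persists for a while after the source is switched off.

**Lemma 3.3.** *There is a constant $c_1\in(0,1]$ with the following property. If $n_0<i\le j\le M$ and $\ell=t_j-t_{i-1}$ is resolved, then*
$$
\kappa_2(\mathcal K)\gtrsim\frac{\#\{n:\ t_j\le t_n\le t_j+c_1\ell\}}{j-i+1}.
$$

*Proof.* Let $f^n=1$ for $i\le n\le j$ and $f^n=0$ otherwise, and let $c_0\le\lambda\ell^\alpha\le C_0$. Then $f_*=0$ and $U=0$ on $[0,t_{i-1}]$. By (2.9),
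$$
u^j\ge cD_1 . \tag{3.3}
$$

Let $V$ be $U'$ extended by zero, and use $V$ to define $y(t;r)$ for all $t>0$. On $I_n$ we have $|y|\le|y_{n-1}|+2b_n(|v_n|+|v_{n-1}|)$, and for $t>T$ we have $y=y_Me^{-r(t-T)}$. Thus $r\int_0^\infty y^2\,dt\lesssim Y_1(r)$. Plancherel's theorem gives
$$
\int_{\mathbb R}|\zeta|^{\alpha-1}|\hat V(\zeta)|^2d\zeta\asymp\int_0^\infty r^{\alpha-2}\int_{\mathbb R}\frac{r^2|\hat V(\zeta)|^2}{r^2+\zeta^2}\,d\zeta\,dr\lesssim D_1 .
$$
Since $\int|\zeta|^{1-\alpha}|\hat{\mathbf 1}_{[t',t]}(\zeta)|^2d\zeta=C|t-t'|^\alpha$, it follows that
$$
|U(t)-U(t')|\lesssim|t-t'|^{\alpha/2}D_1^{1/2}. \tag{3.4}
$$

Next we bound $D_1$ from below. By the equation for $u$,
$$
\ell=\sum_{n=i}^j\tau_n\big(\Phi(t_n)+\lambda u^n\big)
\le\int_{t_{i-1}}^{t_j}\frac{(t_j-t)^{-\alpha}U(t)}{\Gamma(1-\alpha)}\,dt+\sum_{n=i}^j\tau_no_n+\lambda\sum_{n=i}^j\tau_n|u^n| .
$$
By (3.4), (2.10) and $\lambda\ell^\alpha\le C_0$, each term on the right is $O(\ell^{1-\alpha/2}D_1^{1/2})$. Hence $D_1\gtrsim\ell^\alpha$.

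For small $c_1$, (3.3) and (3.4) now give $u^n\ge cD_1/2\gtrsim\ell^\alpha$ whenever $t_j\le t_n\le t_j+c_1\ell$. So $\lambda u^n\gtrsim1$ at these nodes. Since $\|f\|^2=j-i+1$, Lemma 3.2 completes the proof. $\square$

The second lower bound detects $Q$ itself. It uses a source that varies slowly enough for $F$ to be close to $f$.

**Lemma 3.4.** *There is an integer constant $K\ge2$ with the following property. Put*
$$
L=\max_{n_0<m\le M}\#\{n\ge m:\ t_n\le t_m+2K\tau_m\}.
$$
*If $\tau_{\min}=\min_n\tau_n$ is resolved, then $\kappa_2(\mathcal K)\gtrsim Q/L^2$.*

*Proof.* Until $K$ is fixed in Step 4, all constants are independent of it.

*Step 1: a nearly extremal triple.* Let $(i,j,k)$ attain the maximum in (1.2). The quotient there is at most $k-j+1$, so we may assume $k-j+1>2n_0$. Replace $i$ and $j$ by $\max(i,n_0+1)$ and $\max(j,n_0+1)$. Since the first $n_0+1$ steps are comparable, the new triple satisfies
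$$
(k-j+1)\,\Sigma\gtrsim Q\ell^2,\qquad\text{where }\ \Sigma=\sum_{m=i}^j\tau_m^2,\quad\ell=t_k-t_{i-1}. \tag{3.5}
$$
If $k-j+1\le2L$, then $Q\lesssim L$ and there is nothing to prove. So assume $k-j+1>2L$.

*Step 2: the source.* Let $\Theta_m$ be the symmetric tent function of height one with support $[t_m,t_m+2K\tau_m]$. Set
$$
f^n=\frac1K\sum_{m=i}^j\tau_m\Theta_m(t_n).
$$
All these supports end before $t_{j+L}$. Also $\Theta_m(t_n)=0$ unless $0<n-m<L$, so
$$
\|f\|\le L\,\Sigma^{1/2}. \tag{3.6}
$$

Let $t_\nu$ be the last node not exceeding $t_m+K\tau_m$. By (2.1), $\nu>m$ and $\tau_{\nu+1}\le2(t_\nu-t_m)$. Hence $t_\nu-t_m\ge K\tau_m/3$. As $\Theta_m$ increases on $[t_m,t_\nu]$, we get $\sum_n\tau_n\Theta_m(t_n)\ge K\tau_m/18$. Therefore
$$
\sum_n\tau_nf^n\ge\Sigma/18 . \tag{3.7}
$$

*Step 3: the defect $\omega$.* Split $f=\sum_lf_l$, where $f_l$ collects the indices $m$ with $2^{l-1}<\tau_m\le2^l$. Let $\Sigma_l$ be the corresponding part of $\Sigma$. By (2.1), $f_l$ is adapted to $s_l=4K2^l$.

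Within one group, at most $4K+1$ tents overlap at any point. Hence $0\le f_l^n\lesssim2^l$ and $|\nabla f_l^n|\lesssim\tau_n/K$. Summing tent by tent also gives
$$
\sum_n\tau_nf_l^n\le2\Sigma_l,\qquad\sum_n|\nabla f_l^n|\lesssim\frac{\Sigma_l}{K2^l}.
$$
These four bounds imply $|f_l|_{s_l}^2\lesssim\Sigma_l/K$. By Lemma 2.3,
$$
\|\omega\|^2\lesssim\Sigma/K . \tag{3.8}
$$

*Step 4: the response.* Let $c_0\le\lambda\ell^\alpha\le C_0$. By scaling, $\psi_\lambda(\ell)\gtrsim1/\ell$. For $j+L\le n\le k$, (2.13) and (3.7) give
$$
\lambda u^n+(\Psi_\lambda\omega)_n\ge(\Psi_\lambda f)_n\gtrsim\Sigma/\ell .
$$
There are at least $(k-j+1)/2$ such indices. By (3.5), (3.8) and Lemma 2.4,
$$
\|R_\lambda f\|\ge(c-CK^{-1/2})\,(Q\Sigma)^{1/2}.
$$
Fix $K$ so large that the bracket is at least $c/2$. Then (3.6) gives $\|R_\lambda f\|\gtrsim Q^{1/2}L^{-1}\|f\|$, and Lemma 3.2 applies. $\square$

We can now state the main result.

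**Theorem 3.1.** *Let $0<\alpha<1$ and $1<\beta<2$, and let the time mesh satisfy (2.1). There are constants $C,c,\gamma>0$ and an integer $p_0$, independent of the time mesh and of $N$, such that the following hold.*

(i) *For every $N\ge4$, $\ \kappa_2(\mathcal K)\le CQ$. The constant $C$ depends only on $\alpha,\Lambda,n_0$.*

(ii) *If $N\ge16(T/\tau_{\min})^{\alpha/\beta}$, then $\kappa_2(\mathcal K)\ge cQ^\gamma$.*

(iii) *If $N$ is as in (ii), and $\tau_n\ge\tau_m/2$ whenever $n_0<m<n\le m+p_0$, then $cQ\le\kappa_2(\mathcal K)\le CQ$.*

*Consequently, for a family of time meshes satisfying (2.1) with common $\Lambda$ and $n_0$, the condition number is bounded over the family and over all $N$ if and only if $Q$ is bounded over the family.*

*Proof.* Part (i) follows from (3.2) and Theorem 2.1.

For (iii), take $p_0=4K+1$. Then $t_{m+p_0}-t_m>2K\tau_m$ whenever $m>n_0$ and $m+p_0\le M$. So $L\le p_0$, and Lemma 3.4 applies.

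For (ii), we bound $L$ by a power of $\kappa_2(\mathcal K)$. Fix $m>n_0$ and put
$$
\nu(x)=\#\{n\ge m:\ t_n-t_{m-1}\le x\},\qquad x\ge\tau_m .
$$
We claim that
$$
\nu\big((1+c_1)x\big)\lesssim\kappa_2(\mathcal K)\,\nu(x).
$$
This is clear if no node exceeds $t_{m-1}+x$. Otherwise let $t_j$ be the first such node, and apply Lemma 3.3 with $i=m$. Here $j-m+1=\nu(x)+1\le2\nu(x)$ and $\ell>x$. Every node counted by $\nu((1+c_1)x)$ but not by $\nu(x)$ lies in $[t_j,t_j+c_1\ell]$, which proves the claim.

Choose an integer $p$ with $(1+c_1)^p\ge2K+1$. Starting from $\nu(\tau_m)=1$ and applying the claim $p$ times gives $L\lesssim\kappa_2(\mathcal K)^p$. By Lemma 3.4, $Q\lesssim\kappa_2(\mathcal K)^{2p+1}$. This is (ii) with $\gamma=1/(2p+1)$. $\square$

**Remark 1.** Part (i) uses nothing about the space matrices except Lemma 3.1. That inequality is preserved by Kronecker sums, so (i) also holds on rectangles in any dimension. This includes the two-dimensional problem tested in [3].

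**Remark 2.** When the unknowns are ordered by time, $\mathcal K$ is block triangular. Its diagonal blocks are similar to $(S+A_{nn}I)^{-1}(G+A_{nn}I)$. Its eigenvalues therefore lie in $(1/2,3/2)$ on every time mesh, and the growth in Theorem 3.1 cannot be seen in the spectrum.

## 4. Examples

The following statements are consequences of Section 3 and involve no numerical computation. We use the bound
$$
Q\le\max_{m\le n}\frac{\tau_m}{\tau_n}. \tag{4.1}
$$
To see it, put $\ell=\tau_i+\dots+\tau_k$ in (1.2). Then $\sum_{m=i}^j\tau_m^2\le\ell\max_{m\le j}\tau_m$ and $(k-j+1)\min_{n\ge j}\tau_n\le\ell$.

**Example 1 (graded meshes).** Let $t_n=T(n/M)^r$ with $r\ge1$. The step ratios do not depend on $M$ and tend to one. So (2.1) holds with $\Lambda$ and $n_0$ depending only on $r$, and (4.1) gives $Q=1$. Hence
$$
\kappa_2(\mathcal K)\le C(\alpha,r)\qquad\text{for all }\alpha\in(0,1).
$$
The same bound holds for the reflected mesh $t_n=T-T(1-n/M)^r$. In any block of consecutive steps of that mesh, the largest step is at most $r$ times the mean, so $Q\le r$.

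**Example 2 (one refinement).** Let $p\ge1$ and $P\ge p+2$. Take $P$ steps of length $2^p\varepsilon$, then the steps $2^{p-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, and then $2^pP$ steps of length $\varepsilon$. This mesh is refined by the factor $2^p$ near $t=T/2$.

By (4.1), $Q\le2^p$. In Lemma 3.3 take $i=3$ and $j=P+p$. Then $\ell\ge T/7$, the denominator is at most $2P$, and the numerator is $\gtrsim2^pP$. Therefore
$$
\kappa_2(\mathcal K)\asymp\tau_{\max}/\tau_{\min}\qquad\text{for all }N\ge128 .
$$
The same steps in reverse order have $Q=1$ and a bounded condition number.

**Example 3 (geometrically decreasing steps).** Let $\tau_n=q^{n-1}\tau_1$ with $1/2\le q<1$. For a block of $m$ steps, the quotient in (1.2) is at most $m(1-q)/(1-q^m)\le1+m(1-q)$. So $Q\le1+(1-q)M$.

Choose an integer $p\asymp(1-q)^{-1}$ with $q^p\le c_1(1-q^p)$. If $M\ge2(p+2)$, apply Lemma 3.3 with $i=3$ and $j=p+2$. Then $\ell\ge T/8$, and every node from $t_j$ onward is counted. If $M<2(p+2)$, then $(1-q)M\lesssim1$. In both cases, uniformly in $q$,
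$$
\kappa_2(\mathcal K)\asymp1+(1-q)M\qquad\text{for all }N\ge128 .
$$
For fixed $q$ this is of order $M$, the largest order allowed by Theorem 3.1(i). For $q=1-M^{-1/2}$, all step ratios tend to one, yet $\kappa_2(\mathcal K)\asymp M^{1/2}$.

**Example 4 (a symmetric mesh).** Let $M=3^p$ and $\tau_n=4^{-p}2^{s(n)}T$, where $s(n)$ is the number of ones in the ternary expansion of $n-1$. This mesh is symmetric about $T/2$, and all its step ratios are $2$ or $1/2$. The triple $(1,M/3,M)$ gives $Q\ge\frac19(9/8)^p$. By Theorem 3.1(ii), the condition number grows at least like a positive power of $M$ on sufficiently fine space grids.

**Example 5 (a bound on the ratios is needed).** Let $M=3$ and $\tau_1=\tau_2=\varepsilon\to0$. Then $Q=1$, but (2.1) fails for any fixed $\Lambda$. By (2.2), $A_{22}\asymp\varepsilon^{-\alpha}$, $A_{33}\asymp1$ and $|A_{32}|\asymp\varepsilon^{-1}$. For $\lambda\asymp1$, the off-diagonal entry of $R_\lambda$ is therefore of order $\varepsilon^{\alpha-1}$. Lemma 3.2 with $\ell=T$ gives $\kappa_2(\mathcal K)\gtrsim\varepsilon^{2\alpha-2}$ for $N\ge16$.

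## 5. Concluding remarks

Under the ratio condition (2.1), the bilateral preconditioner gives a grid-independent condition number exactly when $Q$ is bounded. This holds for all $\alpha\in(0,1)$ and $\beta\in(1,2)$. It confirms the extension to graded meshes suggested in [3], and it shows that refining the step at a later time can multiply the condition number by the refinement factor.

We have not shown that $\gamma=1$ for every mesh satisfying (2.1), and we do not claim that the ratio $2$ is optimal. Our constants are not explicit, so the bound $2\sqrt3$ of [3] remains more precise where it applies. Finally, our lower bounds concern the Euclidean condition number. They do not by themselves give lower bounds for the iteration counts of GMRES or BiCGSTAB.
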